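# Exponential Lower Bounds on the Number of Iterations of LPBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case number of iterations of Linear Programming Boosting (LPBoost), up to logarithmic factors in the exponent. For a sample of size $m$, the best previous lower bound was $\Omega(m)$, and it was open whether polynomially many iterations always suffice. We first give an explicit class, with a polynomial-time exact weak learner and margin $\Omega(1/m)$, on which LPBoost needs $2^{\lfloor m/4\rfloor}$ iterations. Our main result shows that a large margin does not help. There is a class of $[-1,1]$-valued hypotheses with constant margin on which LPBoost still misclassifies half of the sample after $2^{\Omega(m/\log^2 m)}$ iterations, whereas $2^{O(m)}$ iterations always suffice for constant accuracy. Both lower bounds cover the hard and the soft margin. They hold whichever optimal solutions the LP solver and the weak learner return.

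## 1 Introduction

Boosting builds an accurate classifier from a class of weak hypotheses that is accessed only through a weak learner. LPBoost is the most direct algorithm for maximizing the margin in this setting. It goes back to Grove and Schuurmans (1998) for the hard margin and to Demiriz et al. (2002) for the soft margin. It is often applied to classes that are too large to list, such as subgraph patterns (Saigo et al., 2009).

The algorithm keeps a distribution over the $m$ training examples. In each iteration, the weak learner returns a hypothesis with the largest edge, that is, the largest weighted correlation with the labels. A linear program then finds a new distribution that minimizes the largest edge of all hypotheses collected so far.

However, the number of iterations of this procedure has not been understood. Warmuth et al. (2007) pointed out that no iteration bound was known. They gave a sample on which LPBoost needs $m/2$ iterations, whichever LP solver is used. To our knowledge this is still the best lower bound, and it is the one quoted in recent studies (Mitsuboshi et al., 2022; Akkerman et al., 2025). It leaves the basic question open:

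> Given an exact weak learner, does LPBoost come within $\epsilon$ of the optimal margin in a number of iterations polynomial in $m$ and $1/\epsilon$, or at least polynomial in $m$ for each fixed $\epsilon$?

### 1.1 Our Contributions

We answer both parts of the question in the negative.

For the first part, we make LPBoost simulate a binary counter (Theorem 1). The class is explicit and its weak learner amounts to sorting, so the exponential running time is due to the booster alone.

The margin in that example is of order $1/m$. Our main result, Theorem 2, raises it to an absolute constant. The weak learner then returns a hypothesis of constant edge in every iteration. Nevertheless, for $2^{\Omega(m/\log^2m)}$ iterations, every convex combination of the collected hypotheses has training error at least $1/2$.

Together with a standard packing argument, this shows that the worst-case number of iterations is $2^{m^{1-o(1)}}$ for every sufficiently small fixed $\epsilon$. No rule for breaking ties changes this order.

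### 1.2 Comparison to Related Work for Boosting

Under a constant margin, AdaBoost reaches zero training error in $O(\log m)$ iterations (Freund and Schapire, 1997). TotalBoost, SoftBoost and Entropy Regularized LPBoost also optimize over all collected hypotheses, but they choose the distribution with the help of the relative entropy. They reach accuracy $\epsilon$ in $O(\epsilon^{-2}\log m)$ iterations (Warmuth et al., 2006, 2007, 2008). The earlier lower bound separates LPBoost from these algorithms by one exponential. Theorem 2 makes the separation doubly exponential.

### 1.3 Connection between LPBoost and the Cutting-Plane Method

In the dual, LPBoost is the cutting-plane method of Kelley (1960) on a capped simplex. A classical example of Nemirovski shows that this method can take exponentially many steps on a Euclidean ball (see Nesterov, 2004, Section 3.3). In that example the subproblems have many minimizers, including the true optimum, and the method is slow because bad ones are selected. The example adapts easily to boosting (Proposition 5), but it says nothing about a solver that selects well. The difficulty in our setting is to make *every* minimizer bad in every iteration.

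Zhang and Sandholm (2024) proved exponential lower bounds for the related double oracle algorithm. Both players in their games have exponentially many pure strategies, whereas one of our players has only $m$.

Our counter is in the spirit of Klee and Minty (1972). It uses the cover inequalities of a superincreasing knapsack (Laurent and Sassano, 1992). The proof of Theorem 2 uses an interpolation lemma of the type of Kashin (1977), which we prove by the small-ball method (Mendelson, 2015). It also uses a tree in which paths separate steadily after they branch, as in tree codes (Schulman, 1996).

## 2 Preliminaries

Let $((x_1,y_1),\dots,(x_m,y_m))$ be a sample with labels in $\{-1,1\}$. As in Warmuth et al. (2007), hypotheses take values in $[-1,1]$. We identify a hypothesis $h$ with its vector of margins
$$\mathbf u=(y_1h(x_1),\dots,y_mh(x_m)).$$
A learning problem is thus a finite set $U\subseteq[-1,1]^m$, and every such set arises from some sample and class. A convex combination of hypotheses misclassifies example $i$ if its $i$-th margin is negative. The *edge* of $\mathbf u$ under a distribution $\mathbf d$ is $\langle\mathbf u,\mathbf d\rangle$.

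We write $[k]=\{1,\dots,k\}$ and denote the standard basis vectors by $e_i$. A vector $a\in\mathbb R^N$ is also regarded as the linear function $a(z)=\langle a,z\rangle$.

## 3 Optimization Problem and Algorithm

For $\nu\in(0,1]$, let
$$D_\nu=\Big\{\mathbf d\in\mathbb R^m \;\Big|\; \sum_i d_i=1,\ 0\le d_i\le \frac1{\nu m}\Big\}.$$
The *soft margin* of a convex combination $\bar{\mathbf u}$ is $\min_{\mathbf d\in D_\nu}\langle\bar{\mathbf u},\mathbf d\rangle$. For $\nu\le1/m$ this is the hard margin $\min_i\bar u_i$. By the minimax theorem, the largest soft margin equals
$$\gamma^*=\min_{\mathbf d\in D_\nu}\max_{\mathbf u\in U}\langle\mathbf u,\mathbf d\rangle .$$

**Algorithm 1 (LPBoost).** Let $\mathbf d_1$ be uniform. For $t=1,2,\dots$:

1. Receive $\mathbf u_t\in\arg\max_{\mathbf u\in U}\langle\mathbf u,\mathbf d_t\rangle$.
2. Compute $\gamma_t=\min_{\mathbf d\in D_\nu}\max_{s\le t}\langle\mathbf u_s,\mathbf d\rangle$ and a minimizer $\mathbf d_{t+1}$.
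3. If $\min_{s\le t}\langle\mathbf u_s,\mathbf d_s\rangle-\gamma_t\le\epsilon$, stop and output a convex combination of $\mathbf u_1,\dots,\mathbf u_t$ with soft margin $\gamma_t$.

A *run* is any sequence of choices allowed by Steps 1 and 2. The values $\gamma_t$ are nondecreasing, and $\gamma_t$ is the best soft margin available after $t$ iterations. Every received edge is at least $\gamma^*$, so the algorithm cannot stop while $\gamma_t<\gamma^*-\epsilon$. Our lower bounds concern $\gamma_t$ itself and therefore do not depend on the stopping rule.

## 4 Iteration Bounds of LPBoost

We begin with the explicit bound.

**Theorem 1 (Explicit Lower Bound).** *For every $m\ge16$ there is a finite $U\subseteq[-1,1]^m$ such that, for every $\nu\le1/2$, we have $\gamma^*\ge1/(60m)$ and every run satisfies*
$$\gamma_t<0\qquad\text{for all } t\le2^{\lfloor m/4\rfloor}.$$
*All margins are rational numbers with $O(m)$ bits, and Step 1 can be performed in polynomial time.*

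The proof is in Appendix A. The next theorem is our main result.

**Theorem 2 (Lower Bound with a Constant Margin).** *There are absolute constants $\epsilon_0,c_0>0$ such that, for every sufficiently large $m$, some finite $U\subseteq[-1,1]^m$ has the following properties.*

*(i) One hypothesis has margin $\epsilon_0$ on every example. In particular, $\gamma^*\ge\epsilon_0$.*

*(ii) For every $\nu\le1/2$, every run and every $t\le2^{c_0m/\log^2m}$, we have $\gamma_t<0$. Moreover, every convex combination of $\mathbf u_1,\dots,\mathbf u_t$ misclassifies at least half of the sample.*

The proof is in Appendix B. The usual packing argument gives a nearly matching upper bound.

**Proposition 3.** *For all $U$, $\nu$ and $\epsilon>0$, LPBoost stops within $(1+2/\epsilon)^m$ iterations.*

*Proof.* Suppose that it has not stopped after iteration $t$. For $s<s'\le t+1$,
$$\langle\mathbf u_s,\mathbf d_s\rangle>\gamma_t+\epsilon\ge\gamma_{s'-1}+\epsilon\ge\langle\mathbf u_s,\mathbf d_{s'}\rangle+\epsilon,$$
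so $\|\mathbf d_s-\mathbf d_{s'}\|_1>\epsilon$. The $\ell_1$-balls of radius $\epsilon/2$ around these $t+1$ points are disjoint and lie in a ball of radius $1+\epsilon/2$. Comparing volumes gives $t+1\le(1+2/\epsilon)^m$. ∎

**Corollary 4.** *For $\epsilon\le\epsilon_0$, $\nu\le1/2$ and any rule for breaking ties, the worst-case number of iterations of LPBoost lies between $2^{\Omega(m/\log^2m)}$ and $2^{O(m\log(1/\epsilon))}$.*

The corollary also holds for classes closed under negation. Replacing each $\mathbf u$ by $(\mathbf 1+\mathbf u)/2$ preserves the runs and halves $\gamma^*-\gamma_t$. The negations of the new hypotheses never have the largest edge, so they can be added, and the corollary holds with $\epsilon_0/2$ in place of $\epsilon_0$.

For completeness, we record what Nemirovski's idea gives for binary hypotheses when the LP solver may break ties badly. The proof is in Appendix C.

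**Proposition 5.** *Let $48$ divide $m$ and let $\nu\le1/8$. There is $U\subseteq\{-1,1\}^m$ with $\gamma^*\ge1/3$ on which some run has $\gamma_t\le0$ for $2^{\Omega(m)}$ iterations. On any $U\subseteq\{-1,1\}^m$, LPBoost stops within $2^m+1$ iterations.*

**Comparison with the existing bounds.** Like the bound $m/2$ of Warmuth et al. (2007), Theorem 2 holds at constant accuracy and for every solver. Our accuracy constant is much smaller than theirs, and we have not tried to optimize it. On the same class $U$, the entropy-based algorithms of Section 1.2 reach a positive margin in $O(\log m)$ iterations.

## 5 Hard Samples by Cutting Planes

### 5.1 A Reduction

Both theorems follow from one reduction. It turns a long sequence of cuts for a linear objective into a learning problem.

**Definition 1 (Ladder).** Let $\Xi$ be $\{e_1,\dots,e_N\}$ or $\{\pm e_1,\dots,\pm e_N\}$, with $|\Xi|\le m/4$, and let $Z=\mathrm{conv}(\Xi\cup\{0\})$. A *ladder* of length $T$ and depth $\rho\in(0,1]$ consists of:

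- an affine *objective* $c$ and a number $\Lambda>0$;
- affine *cuts* $g_1,\dots,g_T$ and a finite set $\mathcal A$ of affine *guards*, all mapping $Z$ into $[-1,1]$;
- *witnesses* $z^1,\dots,z^T\in Z$ with $\|z^t\|_\infty\le1/m$.

With $\pi_t(z)=\max\{0,g_1(z),\dots,g_{t-1}(z)\}$, we require for each $t\in[T]$:

**(L1)** $\pi_t(z^t)=0$, and $a(z^t)\le0$ for all $a\in\mathcal A$.

**(L2)** If $z\in Z$ and $c(z)+\Lambda\pi_t(z)\le c(z^t)$, then some $g\in\{g_t\}\cup\mathcal A$ satisfies $g(z)>\rho$ and $g(z)>g_s(z)$ for all $s>t$.

Informally, at any point that is as good as the witness, the most violated constraint is the next cut or a guard.

**Lemma 1.** *Let $m\ge16$. A ladder of length $T$ and depth $\rho$ yields a finite $U\subseteq[-1,1]^m$ that contains $(\rho/20)\mathbf 1$, and on which every run with $\nu\le1/2$ has $\gamma_T<0$. If all cuts and guards are nonpositive at the origin, then $\mathbf u_1,\dots,\mathbf u_T$ are all negative on a common set of at least $m/2$ examples.*

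*Proof.* Condition (L2) is preserved if we shift $c$, scale $c$ and $\Lambda$ by the same positive factor, or increase $\Lambda$. So we may assume that $-1\le c<0$ on $Z$ and that $\theta:=1/(10\Lambda)\le\rho/20$.

We attach a point $\xi_i\in Z$ to each example. There is one *probe* example for each point of $\Xi$. There are $\lfloor m/4\rfloor$ *start* examples, and the others are *rest* examples. Start and rest examples have $\xi_i=0$, and there are at least $m/2$ rest examples. The class $U$ consists of $(\rho/20)\mathbf 1$ and the vectors
$$u^{0}_i=\theta c(\xi_i)+\mathbb 1[i\text{ is a start example}],\qquad u^g_i=\theta c(\xi_i)+\tfrac1{10}g(\xi_i),$$
where $g$ ranges over the cuts and guards. For a distribution $\mathbf d$, put $z=\sum_id_i\xi_i\in Z$. Since $c$ and $g$ are affine,
$$\langle\mathbf u^0,\mathbf d\rangle=\theta c(z)+\mathbf d(\text{start}),\qquad\langle\mathbf u^g,\mathbf d\rangle=\theta c(z)+\tfrac1{10}g(z).\tag{1}$$
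The uniform distribution has $\mathbf d(\text{start})\ge1/5$, so $\mathbf u_1=\mathbf u^0$.

Say that the run is at *stage* $t$ if the collected hypotheses are $\mathbf u^0,\mathbf u^{g_1},\dots,\mathbf u^{g_{t-1}}$ and possibly some guards. After the first iteration it is at stage 1. Consider any stage $t\le T$.

Put weight $|z^t_j|$ on the probe $\mathrm{sign}(z_j^t)e_j$ for each nonzero coordinate of $z^t$, and spread the remaining weight evenly over the rest examples. All weights are at most $2/m$, so this distribution belongs to $D_\nu$. By (1) and (L1), the current LP value is at most $\theta c(z^t)<0$.

Now let $\mathbf d$ be any minimizer and let $z$ be its point. By (1),
$$\theta c(z)+\tfrac1{10}\pi_t(z)\le\theta c(z^t),$$
which is the assumption of (L2). The function $g$ provided by (L2) gives a hypothesis with edge greater than $\rho/10-\theta\ge\rho/20$. This edge is strictly larger than those of $(\rho/20)\mathbf 1$, of all later cuts, and of all collected hypotheses, whose edges are negative. Hence the weak learner returns $\mathbf u^{g_t}$ or a guard.

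The stage therefore grows by at most one per iteration. After $T$ iterations it is at most $T$, so $\gamma_T<0$. Under the additional assumption, each collected hypothesis has margin at most $\theta c(0)<0$ on the rest examples. ∎

### 5.2 Making the Cuts Deep

We outline the ladder behind Theorem 2. A counter produces exponentially many constraints $R\ge0$, but each is violated only slightly when it arrives. We replace such a constraint by the three cuts
$$3q-\kappa R\le0,\qquad p+q-\kappa R\le0,\qquad -p-2q-\kappa R\le0,$$
where $p$ and $q$ are fresh random linear functions and $\kappa$ is a small constant. A positive combination of the three cuts is $R\ge0$.

A small term in the preceding constraint makes the LP maximize $2p+q$, while the guards keep $|p|$ and $|q|$ below roughly 1. The pair $(p,q)$ then passes near $(1,1)$, $(1,0)$ and $(1,-1)$. At these points the three cuts are violated in turn, each by a constant.

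The price is that the three cuts confine $(p,q)$ from then on to a triangle of size proportional to $R$. If all these triangles stayed tiny, the $N$ dimensions would soon be used up. We index the constraints by a binary tree and arrange that $R$ grows like $\sqrt{k/N}$ for the roughly $2^k$ old constraints that are $k$ levels away from the current path. This is the room that so many random directions require.

## 6 Conclusion and Future Work

We showed that LPBoost can need $2^{\Omega(m/\log^2m)}$ iterations, even with a constant margin, an exact weak learner and the most favorable choice among optimal solutions. This is optimal up to the factor $\log^2m$ in the exponent. A polynomial guarantee therefore requires a change in the algorithm, such as regularization, or a restriction on the class.

Several questions remain. We do not know whether the logarithmic factors are necessary. The class in Theorem 2 is random, and an explicit one would be preferable. Our solver-independent bounds use real-valued hypotheses, while for binary hypotheses we have only the solver-dependent Proposition 5. Finally, all our results concern exact LP solutions, and the behavior of LPBoost on randomly perturbed data is open.

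## Appendix A: Proof of Theorem 1

Let $N=\lfloor m/4\rfloor$ and $\Xi=\{e_1,\dots,e_N\}$. We index the cuts and witnesses by $v\in\{0,1\}^N$ in lexicographic order and use no guards. Put $\Lambda=3$ and
$$c(z)=\sum_{i}2^{-i}z_i,\qquad z^v=\frac vm,\qquad g_v(z)=\beta_v\Big(\frac1m-\sum_{i:v_i=0}z_i\Big),\qquad\beta_v=1-\frac{\sum_iv_i}{2N}.$$
Then $\beta_v\in[1/2,1]$ and $|g_v|\le1$ on $Z$.

If $w<v$, then $w_j=0$ and $v_j=1$ for some $j$, so $g_w(z^v)\le0$. This is (L1).

For (L2), let $z\in Z$ satisfy $c(z)+3\pi\le c(z^v)$, where $\pi=\pi_v(z)$. For each $j$ with $v_j=1$, the string $(v_1,\dots,v_{j-1},0,1,\dots,1)$ precedes $v$. Its cut gives
$$E_j:=\frac1m-z_j-\sum_{i<j:\,v_i=0}z_i\le2\pi .$$
Consequently,
$$\sum_{i:v_i=0}\Big(2^{-i}-\sum_{j>i:\,v_j=1}2^{-j}\Big)z_i=c(z)-c(z^v)+\sum_{j:v_j=1}2^{-j}E_j\le-3\pi+2\pi .$$
The coefficients on the left are positive and $z\ge0$. Hence $\pi=0$, and $z_i=0$ whenever $v_i=0$. Now $E_j\le0$ gives $z_j\ge1/m$ whenever $v_j=1$. Since $c(z)\le c(z^v)$, we conclude that $z=z^v$.

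At this point $g_v(z)=\beta_v/m\ge1/(2m)$. Let $w\ne v$. If $w_i=0$ and $v_i=1$ for some $i$, then $g_w(z)\le0$. Otherwise $w$ has more ones than $v$, and $g_w(z)=\beta_w/m<g_v(z)$. Thus we have a ladder of length $2^N$ and depth $1/(3m)$, and Lemma 1 gives the bounds on $\gamma^*$ and $\gamma_t$.

In the proof of Lemma 1 we can use the objective $c-1$ and $\Lambda=6m$, so all margins have $O(m)$ bits. By (1), the weak learner only has to maximize $g_v(z)$ over $v$ and compare the result with two other hypotheses. Among strings with $k$ zeros, a best one has its zeros at the $k$ smallest coordinates of $z$. It therefore suffices to sort $z$ and try each $k$. ∎

## Appendix B: Proof of Theorem 2

Let $N=\lfloor m/8\rfloor$ and $\Xi=\{\pm e_1,\dots,\pm e_N\}$. Then $Z$ is the unit $\ell_1$-ball, and $|a(z)|\le\|a\|_\infty$ on $Z$. Throughout, $m$ is sufficiently large. In particular, $1/(9N)\le1/m$.

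### B.1 An Interpolation Lemma

We use the inequalities of Hoeffding, McDiarmid and Paley–Zygmund, together with symmetrization and contraction for Rademacher averages (see Boucheron et al., 2013).

**Lemma 2.** *Let $a_1,\dots,a_K$ be independent and uniform in $\{-1,1\}^N$, where $K\le N/40000$. Let $f_1,\dots,f_M\in\mathbb R^N$ be fixed. With probability at least $1-e^{-N/1250}$, for every $y\in\mathbb R^K$ with $\|y\|_2\le1/200$ there is $z$ such that*
$$\|z\|_\infty\le\frac1{9N},\qquad a_k(z)=y_k\ \ (k\in[K]),\qquad|f_j(z)|\le100\sqrt{\frac{\ln(2j)}N}\,\|f_j\|_\infty\ \ (j\in[M]).$$

*Proof.* Rescale each nonzero $f_j$ so that $\|f_j\|_\infty=1$. Put $t_j=800\sqrt{\ln(2j)/N}$ and
$$P=\{z\mid\|z\|_\infty\le1/N,\ |f_j(z)|\le t_j\text{ for all }j\}.$$
It suffices to show that the image of $P$ under $z\mapsto(a_k(z))_k$ contains the Euclidean ball of radius $1/20$. We can then interpolate $9y$ and divide the solution by 9.

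The image is compact and convex, so we need only bound its support function from below. For a unit vector $s$, put $X^s=\sum_ks_ka_k$. By LP duality,
$$\max_{z\in P}X^s(z)=\min_{\beta\in\mathbb R^M}\Big\{\frac1N\Big\|X^s+\sum_j\beta_jf_j\Big\|_1+\sum_jt_j|\beta_j|\Big\}.$$
Let $\chi(x)=\min\{|x|,1\}$ and $\mathcal F=\{\sum_j\beta_jf_j\mid\sum_jt_j|\beta_j|\le1\}$. It is enough to prove that
$$\frac1N\sum_{i=1}^N\chi\big(X^s(i)+f(i)\big)\ge\frac1{20}\quad\text{for all unit }s\text{ and all }f\in\mathcal F,\tag{2}$$
where $(i)$ denotes the $i$-th coordinate.

Each coordinate $X$ of $X^s$ is symmetric, with $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. The Paley–Zygmund inequality gives $\Pr[|X|\ge1/2]\ge3/16$. Since $\chi(X+b)+\chi(X-b)\ge\chi(2X)$, symmetry yields $\mathbb E\chi(X+b)\ge3/32$ for every real $b$. So the left side of (2) has mean at least $3/32$.

Let $\Delta$ be the supremum over $s$ and $f$ of this mean minus the left side of (2). Let $\sigma$ be an independent uniform sign vector. Since $\chi$ is 1-Lipschitz, symmetrization and contraction give
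$$\mathbb E\Delta\le\frac2N\,\mathbb E\sup_{s,f}\langle\sigma,X^s+f\rangle\le2\sqrt{\frac KN}+\frac{\mathbb EY}{400},\qquad Y=\max_j\frac{|\langle\sigma,f_j\rangle|}{\sqrt{N\ln(2j)}} .$$
For $x\ge2$, Hoeffding's inequality gives $\Pr[Y>x]\le2\sum_j(2j)^{-x^2/2}\le4\cdot2^{-x}$. Hence $\mathbb EY\le4$ and $\mathbb E\Delta\le0.02$.

Changing the $i$-th coordinates of all the $a_k$ changes $\Delta$ by at most $1/N$. McDiarmid's inequality gives $\Pr[\Delta>0.04]\le e^{-N/1250}$. Since $3/32-0.04>1/20$, inequality (2) follows. ∎

### B.2 A Random Tree

Fix the absolute constants
$$B=3001,\qquad\kappa=\frac1{6000B},\qquad C=200\Big(5B+\frac{3000}\kappa\Big),$$
and the parameters
$$\ell=\ln N,\qquad\delta=\frac{C\ell}{\sqrt N},\qquad n=\lfloor10^{-12}\delta^{-2}\rfloor,\qquad\tau_k=100\sqrt{\frac{k+\ell}N}.$$
Then $n=\Theta(m/\log^2m)$, $\delta\sqrt n\le10^{-6}$, and $\tau_n\to0$. We use the weights $\omega_0=1$ and $\omega_j=1/(\ell\sqrt j)$ for $j\ge1$. For large $N$ and all $k\ge0$,
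$$\sum_{j=1}^n\omega_j^2\le\frac1\ell,\qquad\sum_{j=0}^n\omega_j\le\sqrt n,\qquad\sum_{j=0}^k\omega_j\ge1+\frac{\sqrt k}\ell\ge\frac{\sqrt{k+\ell}}\ell .\tag{3}$$

A *node* is a binary string $v$ of length $|v|\le n$. Its prefix of length $j$ is $v[j]$, and $v^-=v[|v|-1]$ is its parent. The root $\varnothing$ and $v$ itself count as prefixes of $v$. The *offset of $w$ from $v$* is the number of prefixes of $w$ that are not prefixes of $v$.

Each node $v$ *owns* five uniform sign vectors in $\{-1,1\}^N$, and all these vectors are independent. Four of them, multiplied by $1000$, are named $p_{v0},q_{v0},p_{v1},q_{v1}$. The fifth, divided by $1000$, is named $r_v$. We call $p_w$ and $q_w$ the *flags of $w$*. Thus the flags of a node are owned by its parent. Put
$$\psi_v=2p_{v0}+q_{v0}+r_v,\qquad F_{v,i}=\sum_{j=i}^{|v|}\omega_{|v|-j}\,\psi_{v[j]}\quad(0\le i\le|v|).$$
Note that $\|\psi_v\|_\infty\le B$.

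**Definition 2.** A node $v$ is *tame* if $\|F_{v,i}\|_\infty\le5B$ for all $i$. The tree $\mathcal T$ consists of the nodes all of whose proper prefixes are tame.

Every node of $\mathcal T$ has either zero or two children in $\mathcal T$.

**Lemma 3.** *The sign vectors can be chosen so that the following hold.*

*(a) $\mathcal T$ contains at least $2^{n-1}$ nodes of length $n$.*

*(b) Let $v$ be any node. Prescribe values for the sign vectors owned by the prefixes of $v$, with total Euclidean norm at most $1/200$. Then some $z$ with $\|z\|_\infty\le1/m$ attains these values and has the following property. If $w$ has offset $k\ge1$ from $v$, then $|f(z)|\le1000\tau_k$ for each flag $f$ owned by $w$. If $w$ is also tame, then $|F_{w,|w|-k+1}(z)|\le5B\tau_k$.*

*Proof.* (a) The term $j=|v|$ contributes at most $B$ to any coordinate of $F_{v,i}$. By Hoeffding's inequality and (3), the sum of the other terms exceeds $4B$ in absolute value with probability at most $2e^{-8\ell}=2N^{-8}$. So a given node is missing from $\mathcal T$ with probability at most $2n(n+1)N^{-7}\le1/10$. By Markov's inequality, (a) fails with probability at most $1/5$.

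(b) Fix $v$. For every node $w$ with offset $k\ge1$, list the four flags that it owns and the vector $F_{w,|w|-k+1}$. Order the list by increasing offset. The listed vectors depend only on sign vectors whose owners are not prefixes of $v$, and we condition on those sign vectors.

At most $(n+2)2^k$ nodes have offset between 1 and $k$. A listed vector of offset $k$ therefore has index $j\le5(n+2)2^k$, and $\ln(2j)\le k+\ell$. Apply Lemma 2 to this list and to the at most $5(n+1)\le N/40000$ sign vectors owned by the prefixes of $v$. This proves (b) for $v$, except with probability $e^{-N/1250}$. A union bound over $v$ gives failure probability at most $2^{n+1}e^{-N/1250}<1/2$. Hence (a) and (b) can hold together. ∎

We fix such a choice of vectors.

### B.3 The Ladder

Order $\mathcal T$ lexicographically, with each node preceding its extensions. Let $v^+$ be the successor of $v$. The parent of $v^+$ is always a prefix of $v$. Put
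$$\Psi_v=2p_{v^+}+q_{v^+}+r_v,$$
and $\Psi_v=r_v$ for the last node. If $v$ has children, then $v^+=v0$ and $\Psi_v=\psi_v$.

Let $\eta=1/N$, so that $|\eta\Psi_v|\le\delta/4$ on $Z$. For a non-root node $v\in\mathcal T$, put $b_v=2\delta$ if $v$ ends in 0, and $b_v=\delta$ if it ends in 1. Define the affine functions
$$L_v=b_v-\Psi_{v^-}+\eta\Psi_v,\qquad R_v=\sum_{j=1}^{|v|}\omega_{|v|-j}L_{v[j]} .$$
Expanding the sum gives
$$R_v=\sum_{j=1}^{|v|}\omega_{|v|-j}\big(b_{v[j]}+\eta\Psi_{v[j]}\big)-F_{v^-,0}.$$
Since $v^-$ is tame, (3) shows that $|R_v|\le3\delta\sqrt n+5B\le6B$ on $Z$. That is,
$$|\kappa R_v|\le0.001\quad\text{on }Z.\tag{4}$$

The objective is $c=-\Psi_\varnothing$, and $\Lambda=2/\kappa$. Each non-root node $v\in\mathcal T$ has three cuts:
$$g_{v,1}=3q_v-\kappa R_v,\qquad g_{v,2}=p_v+q_v-\kappa R_v,\qquad g_{v,3}=-p_v-2q_v-\kappa R_v .$$
We order the cuts first by node and then by the second index. They are bounded by $B$ in absolute value on $Z$, and
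$$\tfrac17\big(g_{v,1}+3g_{v,2}+3g_{v,3}\big)=-\kappa R_v.\tag{5}$$
The guards are all functions
$$10^7(\pm f\pm f'-1.001),$$
where $f$ and $f'$ are flags of two different non-root nodes of $\mathcal T$. We rescale the cuts and guards into $[-1,1]$ at the end of the proof.

It remains to define the witness $z^*$ of a cut $g_{w,s}$. Let $v$ be the predecessor of $w$, so that $w=v^+$. We apply Lemma 3(b) to $v$ with the following values.

- The pair $(p_w,q_w)$ equals $(1,1)$, $(1,-0.01)$ or $(0.99,-1)$ for $s=1,2,3$, respectively.
- All other flags owned by prefixes of $v$ equal 0, and so does $r_v$.
- For $j=|v|,\dots,1$ in this order, $r_{v[j-1]}$ equals $b_{v[j]}+\eta\Psi_{v[j]}$.

The last rule is well defined. The first two rules fix the value of $\Psi_v$ in $[0,3]$. For $j<|v|$, the node $v[j]0$ precedes $w$, so its flags vanish and $\Psi_{v[j]}$ has the same value as $r_{v[j]}$. By induction, all the values of the $r_{v[j]}$ lie in $[0,3\delta]$.

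The corresponding values of the sign vectors have norm at most $\sqrt2/1000+3000\delta\sqrt n<1/200$. So the witness exists, and it lies in $Z$ because $\|z^*\|_\infty\le1/m$. By construction,
$$L_{v[j]}(z^*)=0\qquad(1\le j\le|v|).\tag{6}$$

**Lemma 4.** *All guards and all cuts preceding $g_{w,s}$ are nonpositive at $z^*$.*

*Proof.* All functions in this proof are evaluated at $z^*$. The flags of $w$ have absolute value at most 1. All other flags have absolute value at most $1000\tau_n\le0.001$. Hence the guards are nonpositive.

By (4), we have $g_{w,1}<0$ if $s\ge2$, and $g_{w,2}<0$ if $s=3$. If $a$ is a non-root prefix of $v$, its flags vanish and $R_a=0$ by (6). So its cuts vanish.

Every other node $a$ preceding $w$ branches off to the left of $v$. That is, for some $i\ge1$, we have $a[i]=v[i-1]0$ and $v[i]=v[i-1]1$. Put $k=|a|-i$. By (6), $L_{a[j]}=0$ for $j<i$, and
$$L_{a[i]}=L_{a[i]}-L_{v[i]}=\delta+\eta\Psi_{a[i]}-\eta\Psi_{v[i]}\ge\delta/2 .$$
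If $k=0$, then $R_a\ge0$. The flags of $a$ are then owned by a prefix of $v$ and vanish, so the cuts of $a$ are nonpositive.

Suppose that $k\ge1$. The parent $a^-$ is tame and has offset $k$ from $v$. Lemma 3(b) gives $|F_{a^-,i}|\le5B\tau_k$ and $|p_a|,|q_a|\le1000\tau_k$. For $j>i$, we have $L_{a[j]}\ge\delta/2-\psi_{a[j-1]}$. Summing and using (3),
$$R_a\ge\frac\delta2\sum_{j=0}^k\omega_j-F_{a^-,i}\ge\Big(\frac C{200}-5B\Big)\tau_k=\frac{3000\,\tau_k}\kappa .$$
Each cut of $a$ is therefore at most $3000\tau_k-\kappa R_a\le0$. ∎

**Lemma 5.** *Condition (L2) holds for $g_{w,s}$ with $\rho=1/2$.*

*Proof.* Let $z\in Z$, and let $\pi$ be the maximum of 0 and the values at $z$ of the cuts preceding $g_{w,s}$. Assume that $c(z)+\Lambda\pi\le c(z^*)$. Since $|c|\le B$ on $Z$, we have $\pi\le2B/\Lambda\le0.001$.

We first show that $\Psi_v(z)\ge\Psi_v(z^*)$. Iterating the identity $\Psi_{v[j-1]}=b_{v[j]}-L_{v[j]}+\eta\Psi_{v[j]}$ gives
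$$c=\sum_{j=1}^{|v|}\eta^{j-1}\big(L_{v[j]}-b_{v[j]}\big)-\eta^{|v|}\Psi_v .$$
For $j=|v|,\dots,1$, define
$$\lambda_j=\eta^{j-1}-\sum_{i=j+1}^{|v|}\omega_{i-j}\lambda_i .$$
Since $\eta\le1/2$ and all weights lie in $[0,1]$, backward induction shows that $0\le\lambda_j\le\eta^{j-1}$. In particular, $\sum_j\lambda_j\le2$. The definition of the $\lambda_j$ gives $\sum_j\lambda_jR_{v[j]}=\sum_j\eta^{j-1}L_{v[j]}$. Together with (6), this yields
$$c(z)-c(z^*)=\sum_{j=1}^{|v|}\lambda_jR_{v[j]}(z)+\eta^{|v|}\big(\Psi_v(z^*)-\Psi_v(z)\big).$$
All three cuts of each $v[j]$ precede $g_{w,s}$, so (5) gives $R_{v[j]}(z)\ge-\pi/\kappa$. The sum is thus at least $-\Lambda\pi$, while the left side is at most $-\Lambda\pi$. This proves $\Psi_v(z)\ge\Psi_v(z^*)$.

Write $p=p_w(z)$ and $q=q_w(z)$. Since $|r_v(z)|\le0.001$ and $r_v(z^*)=0$, we obtain
$$2p+q\ge2p_w(z^*)+q_w(z^*)-0.001.\tag{7}$$

Suppose that $|f(z)|+|f'(z)|\ge1.002$ for flags $f,f'$ of two different non-root nodes of $\mathcal T$. Then some guard is at least $10^4>B$ at $z$, and (L2) holds.

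Otherwise all these sums are below $1.002$, and in particular $|p|,|q|\le1.002$. We use (4) and (7) in each of the three cases.

- **Case $s=1$.** Here $2p+q\ge2.999$, so $p,q\ge0.995$. Hence $g_{w,1}(z)\ge2.98$, $g_{w,2}(z)\le2.01$ and $g_{w,3}(z)<0$.
- **Case $s=2$.** Here $2p+q\ge1.989$, and $g_{w,1}(z)\le\pi$ gives $q\le0.001$. So $p\ge0.994$ and $q\ge-0.015$. Hence $g_{w,2}(z)\ge0.97$ and $g_{w,3}(z)<0$.
- **Case $s=3$.** Here $2p+q\ge0.979$, and $g_{w,2}(z)\le\pi$ gives $p+q\le0.002$. So $p\ge0.977$. Hence $g_{w,3}(z)\ge p-2(p+q)-0.001\ge0.97$.

In every case, $g_{w,s}(z)$ is at least $0.97$ and exceeds the later cuts of $w$. Also $p\ge0.97$, so the flags of all other non-root nodes of $\mathcal T$ have absolute value at most $0.032$ at $z$. The cuts of those nodes are then at most $0.1$. This proves (L2). ∎

We can now complete the proof.

*Proof of Theorem 2.* Divide all cuts and guards by $10^{11}$, and multiply $\Lambda$ by $10^{11}$. The cuts and guards now map $Z$ into $[-1,1]$. By Lemmas 4 and 5, we have a ladder of depth $\rho=10^{-11}/2$. By Lemma 3(a), its length is
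$$T=3(|\mathcal T|-1)\ge2^n=2^{\Omega(m/\log^2m)}.$$
At the origin, the guards are negative and each cut equals a negative multiple of $R_v(0)>0$. Lemma 1 now gives both claims, with $\epsilon_0=\rho/20$. ∎

## Appendix C: Proof of Proposition 5

Write $m=12k$ and index the examples by $[3]\times[4]\times[k]$. A random subset of $[k]$ of size $k/4$ meets a fixed subset of that size in more than $k/8$ elements with probability $e^{-\Omega(k)}$. Greedy selection therefore gives a family $\mathcal C$ of $2^{\Omega(k)}$ such subsets whose pairwise intersections have size at most $k/8$. For $A\in\mathcal C$, put $S_A=[3]\times\{1,2\}\times A$. This set has $m/8$ elements.

The class consists of the following hypotheses:

- $\mathbf u$, which is $-1$ exactly where the second index is 1, and its negation $-\mathbf u$;
- for each $a\in[3]$, the hypothesis that is $-1$ exactly where the first index is $a$;
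- for each $A\in\mathcal C$, the hypothesis $\mathbf u^A$ that is $+1$ exactly on $S_A$.

The three hypotheses of the second kind average to $\frac13\mathbf 1$, so $\gamma^*\ge1/3$.

The first iteration returns $\mathbf u$. Let the solver choose the uniform distribution on the mistakes of $\mathbf u$. The second iteration then returns $-\mathbf u$, and from then on $\gamma_t\ge0$.

Suppose that $\mathbf u^A$ has not yet been collected. The uniform distribution on $S_A$ gives edge 0 to $\pm\mathbf u$, and edge at most 0 to $\mathbf u^{A'}$ for every $A'\ne A$. It is therefore a minimizer, and the LP value is 0. If the solver chooses it, the unique best hypothesis is $\mathbf u^A$. Thus some run has $\gamma_t\le0$ for all $t\le|\mathcal C|+1$.

Finally, if $\mathbf u_t$ was collected before, then $\langle\mathbf u_t,\mathbf d_t\rangle\le\gamma_{t-1}\le\gamma_t$ and the algorithm stops. There are only $2^m$ binary vectors, which gives the upper bound. ∎
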